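\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\sign}{\operatorname{Sign}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sat}{\operatorname{sat}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{\textbf{Auxiliary-Loss-Free Load Balancing Under Node-Limited Routing:\\ Non-Convergence, Hardness, and a Repair}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Auxiliary-Loss-Free Load Balancing (ALF-LB) spreads tokens over a sparse Mixture-of-Experts layer by adjusting one bias per expert. \citet{han2025} justified it as a primal-dual method for plain Top-$K$ routing. Its best-known application, DeepSeek-V3, uses a different router, which first restricts each token to a few nodes. We show that this restriction changes the theory, although perfectly balancing biases still exist for every score distribution with a density. First, for the router, layer size, update rule, and step-size of DeepSeek-V3, we give a batch on which some expert is completely idle at every iteration. Smaller steps do not help, and the failure persists for exponentially many iterations with i.i.d.\ tokens. Second, as the number of experts $E$ grows, it is PPAD-hard to find biases that put all loads within a factor $E^{0.49}$ of their target. Third, we classify all node-limited routers: either the router maximizes total score under its node limit and ALF-LB balances it in polynomial time, or balancing it is PPAD-hard. A small dynamic program performs this maximization under any node limit and restores a convergence guarantee.
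\end{abstract}

\section{Introduction: Load Balancing Under a Node Limit}\label{sec:intro}

A sparse Mixture-of-Experts (s-MoE) layer sends each token to a few of its many experts \citep{shazeer2017}. At scale, its router faces two operational constraints. Experts should receive equal loads, so that no GPU waits for another. Each token should also visit few machines, because communication between machines is slow.

DeepSeek-V3 \citep{dsv3} meets the first constraint with ALF-LB \citep{wang2024} and the second with \emph{node-limited routing}. This paper asks whether the two mechanisms are compatible.

\subsection{Node-Limited s-MoE Layers}\label{sec:setup}

There are $E=Gg$ experts, divided into $G$ nodes of size $g$. A token has affinity scores $\gamma\in(0,1)^E$, the experts have biases $p\in\R^E$, and routing uses the \emph{shifted scores} $\gamma+p$. The \emph{node-limited router} with parameters $(r,M,K)$, where $M<G$ and $r,K\le g$, acts as follows:
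\begin{enumerate}
\item Give each node a \emph{node score}, the sum of its $r$ largest shifted scores.
\item \emph{Keep} the $M$ nodes with the largest node scores.
\item \emph{Select} the $K$ experts with the largest shifted scores in the kept nodes.
\end{enumerate}
Ties are broken in any fixed way. DeepSeek-V2 \citep{dsv2} used this design with $r=1$ and no biases. DeepSeek-V3 uses\footnote{We follow the released DeepSeek-V3 implementation, which adds the biases before it computes node scores. Its affinities are coordinatewise sigmoids, so they need not sum to one.}
\begin{equation}\label{eq:v3}
G=8,\qquad g=32,\qquad r=2,\qquad M=4,\qquad K=8.
\end{equation}

\subsection{The ALF-LB Algorithm: Background and Related Work}

A batch has $T$ tokens, so the target load is $L=KT/E$. Let $A_k^{(n)}$ be the number of tokens that select expert $k$ at iteration $n$. ALF-LB starts from $p^{(0)}=0$ and sets
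\begin{equation}\label{eq:update}
p_k^{(n+1)}=p_k^{(n)}+u_n\,\phi\big(1-A_k^{(n)}/L\big).
\end{equation}
The \emph{sign rule} has $\phi=\sign$, with $\sign(0)=0$. DeepSeek-V3 ran it with $u_n=10^{-3}$ for most of pre-training. The \emph{proportional rule} takes $\phi$ to be the identity.

The closest work to ours is \citet{han2025}. They identify plain Top-$K$ routing with the primal step, and \eqref{eq:update} with the dual step, for a balanced assignment problem of the kind used by \citet{lewis2021}. For a fixed generic batch and small steps, they prove that the sign rule eventually holds every load within $E-1$ of $L$. For independent random scores, they give a logarithmic regret bound for the proportional rule.

Later work proposes other bias updates, based on feedback control \citep{hou2026,jin2026} or on score quantiles (see \citealp{neitemeier2026}, and references therein). \citet{hou2026} stress that raising an expert's bias cannot lower its own load. Node-limited routers have this property too, and our results show that it does not ensure convergence. We know of no earlier convergence or complexity analysis of bias balancing for these routers.

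\subsection{Contributions and Organization of Paper}

Section~\ref{sec:framework} shows that balancing biases exist for every node-limited router and every score distribution with a density. The difficulty lies in finding them.

Sections~\ref{sec:det} and~\ref{sec:stoch} show that ALF-LB can fail to find them under the parameters \eqref{eq:v3}. On an open set of batches, one expert has load $0$ and another has load $2L$ at every iteration, for both rules and all step-sizes up to $10^{-3}$ (Theorem~\ref{thm:det}). The sign rule fails in the same way on i.i.d.\ tokens (Theorem~\ref{thm:stoch}). These results need no complexity assumption.

Section~\ref{sec:hard} turns to arbitrary efficient algorithms, and Section~\ref{sec:repair} gives the repair. Together they yield the classification in Table~\ref{tab:class} (Theorem~\ref{thm:dichotomy}). Within this family of routers, and unless PPAD is tractable, the primal-dual structure used by \citet{han2025} is necessary for efficient balancing as well as sufficient.

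\begin{table}[ht]
\centering
\caption{Finding balancing biases when $r,M,K,G$ are fixed and the node size grows.}\label{tab:class}
\begin{tabular}{ll}
\toprule
Router & Putting every load within a factor $C$ of $L$\\
\midrule
$M=1$, $r=K$;\quad or\quad $r=1$, $M\ge K$ & ALF-LB succeeds for every $C>1$\\
$M=1$, $r\ne K$;\quad or\quad $r=1$, $2\le M<K$ & PPAD-hard for $C=1+10^{-4}$\\
$r\ge2$, $M\ge2$ (includes DeepSeek-V3) & PPAD-hard for $C=E^{\alpha}$, any $0<\alpha<1/2$\\
\bottomrule
\end{tabular}
\end{table}

Our negative results concern the worst case, and they do not contradict the good balance reported for DeepSeek-V3. Our scores are dependent across experts and, as in \citet{han2025}, are not trained in response to the routing. The hardness factors refer to controlling underload and overload together. We report no experiments.

\subsubsection{Price Adjustment in Markets: Connections and Related Works}

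A bias is a negative price, and \eqref{eq:update} is a t\^atonnement process. \citet{scarf1960} showed that t\^atonnement can cycle when goods are complements. \citet{chen2017} proved PPAD-hardness for broad classes of non-monotone markets. These results motivate ours but do not apply to routers, which have no budgets or endowments. Here the source of instability is a \emph{one-way} influence: an expert can change which nodes are kept without being selected, or be selected without affecting its node's score.

Our oscillator is an odd ring of inverters, a classical design also found in the repressilator of \citet{elowitz2000}. Our reductions start from the \textsc{Pure-Circuit} problem of \citet{deligkas2022} and pass through a restricted form of the generalized circuits of \citet{chen2009}.

\section{A Framework for Node-Limited Load Balancing}\label{sec:framework}

For a random score vector $\Gamma$, let $\pi_k(p)$ be the probability that expert $k$ is selected under biases $p$. Its \emph{relative load} is $\ell_k(p)=E\pi_k(p)/K$. We call $p$ \emph{$C$-balanced} if
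\[
1/C\le \ell_k(p)\le C\qquad\text{for all }k,
\]
and \emph{perfectly balanced} if this holds with $C=1$. We write $\clip$ and $\sat$ for the projections of $\R$ onto $[0,1]$ and $[-1,1]$.

\subsection{The Primal Step Under a Node Limit}\label{sec:exact}

Let $\mathcal F$ be the family of $K$-element sets of experts that meet at most $M$ nodes. Consider assigning each token a set in $\mathcal F$ so as to maximize total affinity, subject to equal loads. After the load constraints are dualized with multipliers $p$, each token solves
\begin{equation}\label{eq:exact}
\max_{S\in\mathcal F}\ \sum_{k\in S}(\gamma_k+p_k).
\end{equation}
We call \eqref{eq:exact} the \emph{exact router}. Apart from ties, it agrees with the node-limited router when
\begin{equation}\label{eq:aligned}
(M=1\text{ and }r=K)\qquad\text{or}\qquad(r=1\text{ and }M\ge K).
\end{equation}
The first case is immediate. In the second, the $K$ best experts all lie in kept nodes, so both routers are plain Top-$K$.

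\subsection{Existence of Balancing Biases}

\begin{lem}\label{lem:dom}\textbf{(Dominance)}
The following hold for every node-limited router.
\begin{enumerate}
\item[(a)] If $j,k$ share a node and $p_j>p_k+1$, then every token that selects $k$ selects $j$.
\item[(b)] If nodes $P,Q$ satisfy $\min_{j\in P}p_j>\max_{k\in Q}p_k+1$, then no token selects an expert of $Q$.
\end{enumerate}
\end{lem}
\begin{proof}
In (a), $j$ has the larger shifted score. In (b), every expert of $P$ beats every expert of $Q$. So $P$ is kept whenever $Q$ is, and it contains $g\ge K$ better experts.
\end{proof}

\begin{prop}\label{prop:exist}\textbf{(Perfect Balance Is Attainable)}
If $\Gamma$ has a density on $(0,1)^E$, then every node-limited router has a perfectly balanced bias vector.
\end{prop}
\begin{proof}
Translation is continuous in $L^1$, so $\pi$ is continuous. By Brouwer's theorem, the map that projects $p+\ones-\ell(p)$ onto $[0,4]^E$ has a fixed point $p$. There, underloaded experts have bias $4$ and overloaded experts have bias $0$.

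The relative loads average to one. If $p$ is not perfectly balanced, there is thus an underloaded $j$ and an overloaded $k$. By Lemma~\ref{lem:dom}(a), an expert in $j$'s node with bias below $3$ would be underloaded, which is impossible. So all biases in that node are at least $3$. Likewise, all biases in $k$'s node are at most $1$. Lemma~\ref{lem:dom}(b) gives $\ell_k(p)=0$, a contradiction.
\end{proof}

\section{Non-Convergence in the Deterministic Case}\label{sec:det}

\subsection{Section Assumptions}

In Sections~\ref{sec:det} and~\ref{sec:stoch}, the router has the DeepSeek-V3 parameters \eqref{eq:v3}, so $E=256$ and $T=32L$. \textbf{In the constructions and proofs of these two sections, scores and biases are measured in units of $1/30$.} A step $u_n\le10^{-3}$ becomes $\eta_n=30u_n\le0.03$. The two theorems are stated in the original units.

We single out experts $a_v,b_v$ for $v=0,\dots,6$, with indices taken modulo $7$. All $a_v$ lie in node~1. The experts $b_0,\dots,b_6$ lie in nodes $2,3,2,3,2,3,4$, so $b_v$ and $b_{v-1}$ never share a node. The other $242$ experts are \emph{spares}.

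\subsection{A Token That Inverts and Amplifies}

A \emph{gate token} of type $v$ with parameter $t$ has the following \emph{nominal} scores. Every expert not listed has nominal score $3$.
\begin{center}
\begin{tabular}{ll}
\toprule
Node & Nominal scores\\
\midrule
$F$, one of nodes 5--8 & seven spares at $28$\\
$F'$, another of nodes 5--8 & two spares, at $15$ and $16$\\
node 1 & $a_v$ at $23+t$;\quad $a_{v-1}$ at $7$;\quad one spare at $6$\\
node of $b_v$ & $b_v$ at $19$;\quad one spare at $16$\\
node of $b_{v-1}$ & $b_{v-1}$ at $14$;\quad one spare at $16$\\
\bottomrule
\end{tabular}
\end{center}
A token is in \emph{state} $x\in\R^7$ with \emph{error} $e\in\R^E$ if its shifted scores arise from its nominal scores by adding $x_w$ to each $a_w$, subtracting $x_w$ from each $b_w$, and adding $e$. Define the \emph{targets}
\[
z_v=-2\sat(x_{v-1}).
\]

\begin{lem}\label{lem:gate}\textbf{(Gate Behavior)}
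Suppose $\|x\|_\infty\le2.19$ and $|t|+4\|e\|_\infty\le0.16$. A gate token of type $v$ selects its seven spares in $F$ and exactly one of $a_v,b_v$. It selects $a_v$ if $x_v>z_v+0.16$, and $b_v$ if $x_v<z_v-0.16$.
\end{lem}
\begin{proof}
Unlisted experts have shifted score at most $5.23$. Up to $2\|e\|_\infty\le0.08$ each, the five listed nodes have node scores
\[
56,\qquad 31,\qquad 30+t+x_v+\max(x_{v-1},-1),\qquad 35-x_v,\qquad 30-x_{v-1}.
\]
These all exceed the other three node scores, so exactly one listed node is dropped. The first and fourth exceed the second and fifth. Hence $F$ and the node of $b_v$ are kept, and node~1 is kept exactly when it outranks $F'$ or the node of $b_{v-1}$.

The seven spares in $F$ have the highest shifted scores. Both $a_v$ and $b_v$ have shifted score above $16.7$, and all remaining experts are below $16.3$. So the eighth expert is $a_v$ if node~1 is kept and $a_v$ beats $b_v$. Otherwise it is $b_v$.

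Note that $\min(31,30-x_{v-1})=30-\max(x_{v-1},-1)$. Apart from ties, $a_v$ is therefore selected exactly when
\begin{equation}\label{eq:gate}
t+e'+x_v+2\max(x_{v-1},-1)>0\qquad\text{and}\qquad t+e''+2(x_v+2)>0.
\end{equation}
Here $e',e''$ do not depend on $t$ and have magnitude at most $4\|e\|_\infty$. The last claim follows because $z_v=\max\{-2\max(x_{v-1},-1),\,-2\}$.
\end{proof}

\subsection{A Wave That Never Dies Out}

\begin{lem}\label{lem:ring}\textbf{(Persistent Oscillation)}
Let $x_v^{(0)}=-2(-1)^v$ for $v=0,\dots,6$. Suppose that at iteration $n$ each coordinate moves by at most $\eta_n\le0.03$, and that it moves by exactly $\eta_n$ toward its target whenever $|x_v^{(n)}-z_v^{(n)}|>0.16$. Then, for every $n$,
\[
\|x^{(n)}\|_\infty\le2.19\qquad\text{and}\qquad\max_v|x_v^{(n)}-z_v^{(n)}|>0.16.
\]
\end{lem}
\begin{proof}
Set $y_j=(-1)^jx_{j\bmod 7}$ for $j\in\Z$. Then $y_{j+7}=-y_j$, and the target of $y_j$ is $2\sat(y_{j-1})$. Write $y'$ for the next iterate and $\eta$ for the current step. The hypothesis gives
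\begin{equation}\label{eq:onestep}
\min\{y_j+\eta,\ 2\sat(y_{j-1})-0.19\}\le y'_j\le\max\{y_j-\eta,\ 2\sat(y_{j-1})+0.19\}.
\end{equation}
In particular, the bound $\|y\|_\infty\le2.19$ is preserved.

We claim that at every iteration some index $j$ satisfies
\begin{equation}\label{eq:inv}
y_j\le-1\qquad\text{and}\qquad y_{j-i}\ge\min\{y_j+0.81i,\ 1.81\}\quad\text{for }i=1,\dots,6.
\end{equation}
Initially $y_0=-2$ and $y_{-1}=\dots=y_{-6}=2$, so $j=0$ works. Assume \eqref{eq:inv}. Since also $y_{j-7}=-y_j\ge1$, for $i=1,\dots,6$ we have
\[
2\sat(y_{j-i-1})-0.19\ \ge\ \min\{2y_j+1.62(i+1)-0.19,\ 1.81\}\ \ge\ \min\{y_j+\eta+0.81i,\ 1.81\}.
\]
The second inequality holds because $y_j+0.81i+1.43-\eta\ge-2.19+0.81+1.43-0.03>0$. Combining this with \eqref{eq:onestep}, \eqref{eq:inv}, and $y'_j\le y_j+\eta$ yields
\begin{equation}\label{eq:inv2}
y'_{j-i}\ge\min\{y'_j+0.81i,\ 1.81\}\quad\text{for }i=1,\dots,6.
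\end{equation}
If $y'_j\le-1$, the same $j$ works for $y'$. Otherwise, \eqref{eq:inv2} gives $y'_{j+1}=-y'_{j-6}\le-1.81$, and so $y'_j>y'_{j+1}+0.81$. Substituting this into \eqref{eq:inv2} shows that $j+1$ works. This proves the claim.

Finally, suppose every coordinate were within $0.16$ of its target. From $y_{j-7}\ge1$ we would get $y_{j-6}\ge1.84$, then $y_{j-5}\ge1.84$, and eventually $y_j\ge1.84$. This contradicts \eqref{eq:inv}.
\end{proof}

To start the wave from $p^{(0)}=0$, we define the \emph{actual} scores of a token to be its nominal scores with $x_w^{(0)}$ added to each $a_w$ and subtracted from each $b_w$. All actual scores below lie in $(0,30)$, which is $(0,1)$ in the original units.

\begin{thm}\label{thm:det}\textbf{(An Idle Expert at Every Iteration)}
Use the parameters \eqref{eq:v3}. For every integer $L\ge1$ there is a batch of $T=32L$ tokens with the following properties.
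\begin{enumerate}
\item[(a)] Some bias vector gives every expert load exactly $L$.
\item[(b)] Under the sign rule or the proportional rule, with any step-sizes $u_n\in[0,10^{-3}]$, at every iteration one expert has load $0$ and another has load $2L$.
\end{enumerate}
Both properties persist if every score is perturbed by at most $3\cdot10^{-4}$. The perturbation may change arbitrarily between iterations, and one bias vector satisfies (a) for all perturbations.
\end{thm}
\begin{proof}
For each $v$, take $L$ copies of a gate token with $t=0.04$ and $L$ copies of one with $t=-0.04$. Give these fourteen tokens disjoint sets of seven top-scoring spares, placing $4,4,3,3$ such sets in nodes 5--8.

This leaves $144$ spares, at least four in each node. List them node by node and cut the list into eighteen blocks of eight. Each block meets at most three nodes. For each block, take $L$ tokens with nominal score $28$ on the block and $3$ elsewhere. These tokens select their block whenever $\|x\|_\infty\le2.19$.

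The perturbation is an error with $\|e\|_\infty\le0.009$, so Lemma~\ref{lem:gate} applies. In any state with $\|x\|_\infty\le2.19$, every spare has load $L$ and $A_{a_v}+A_{b_v}=2L$. In state $x=0$, \eqref{eq:gate} shows that a gate token selects $a_v$ exactly when $t=0.04$, since $|e'|\le0.036$. This proves (a).

For (b), argue by induction on $n$. The biases of spares remain zero. Since $\phi$ is odd, the biases of $a_v$ and $b_v$ move by opposite amounts of size at most $\eta_n$. So the batch is again in some state $x^{(n+1)}$. If $|x_v^{(n)}-z_v^{(n)}|>0.16$, Lemma~\ref{lem:gate} shows that the two loads are $0$ and $2L$ and that $x_v$ moves by $\eta_n$ toward $z_v$. Lemma~\ref{lem:ring} then maintains $\|x\|_\infty\le2.19$ and supplies such a $v$ at every iteration.
\end{proof}

Thus the approximate-balance guarantee of \citet{han2025} does not extend to this router, even for generic scores and arbitrarily small steps.

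\section{Non-Convergence in the Stochastic Case}\label{sec:stoch}

If we sampled tokens from the batch above, the biases of the spares would perform random walks. We prevent this by making the spares compete with each other.

\subsection{The Score Distribution}

Let $X$ be the $114$ spares in nodes 1--4, and let $Y$ be the $128$ spares in nodes 5--8. Fix $\xi\in[0.0049,0.0051]$, to be chosen below. Draw a token as follows.
\begin{itemize}
\item With probability $14/32$, it is a gate token. Its type $v$, its node $F$, and its seven spares in $F$ are uniformly random. The parameter $t$ is uniform on $[\xi-0.03,\xi+0.03]$. The remaining choices follow any fixed rule.
\item With probability $18/32$, it is a \emph{contest token}. Choose one of nodes 1--4 with probability proportional to its number of spares, and give eight uniformly random spares in it nominal score $28+t'$. Give eight uniformly random spares in a uniformly random node among 5--8 nominal score $28$. All other nominal scores are $3$. Here $t'$ is uniform on the interval of length $0.06$ for which $\Pr(t'>-\xi)=19/24$.
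\end{itemize}
Pass to actual scores as before, and add independent noise, uniform on $[-10^{-5},10^{-5}]$, to every coordinate. The resulting distribution has a bounded density.

\subsection{Exponentially Long Failure of the Sign Rule}

\begin{thm}\label{thm:stoch}\textbf{(Idle Experts with I.I.D.\ Tokens)}
Use the parameters \eqref{eq:v3}. There is a score distribution with a bounded density, and hence with perfectly balanced biases, for which the following holds. For every rational $u\in(0,10^{-3}]$ there is $c_u>0$ such that, under the sign rule with constant step $u$ and i.i.d.\ tokens,
\[
\Pr\Big(\min_kA_k^{(n)}=0\ \text{ for all }n<N\Big)\ \ge\ 1-256\,N e^{-c_uL}.
\]
For $u=10^{-3}$ one can take $c_u=1/300$.
\end{thm}
\begin{proof}
\emph{Mean loads.} Suppose the experts $a_v,b_v$ are in a state with $\|x\|_\infty\le2.19$, all of $X$ has bias $q$, and all of $Y$ has bias $-q$, where $0\le q\le0.03$. Treat the noise and the biases of the spares as errors. Then $|t|+4\|e\|_\infty<0.16$, so Lemma~\ref{lem:gate} applies.

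The mean loads of $a_v$ and $b_v$ sum to $2L$. By \eqref{eq:gate}, $a_v$ is selected when $t$ exceeds a threshold. Let $\Theta$ be this threshold in the absence of noise. The mean load of $a_v$ is then
\begin{equation}\label{eq:meana}
2L\,\E\clip\Big(\frac12+\frac{\xi-\Theta+\zeta}{0.06}\Big),
\end{equation}
where $\zeta$ is a function of the noise with $|\zeta|\le4\cdot10^{-5}$.

A contest token selects eight of its sixteen listed spares. Its $i$-th best spare in $X$ is selected exactly when it beats its $(9-i)$-th best spare in $Y$. Averaging over $i$, the expected fraction of its selections that lie in $X$ is
\begin{equation}\label{eq:omega}
\omega(q)=\E\clip\Big(\frac{19}{24}+\frac{2q-\xi+\zeta'}{0.06}\Big),
\end{equation}
where $|\zeta'|\le2\cdot10^{-5}$ and the law of $\zeta'$ depends on neither $q$ nor $\xi$. Each expert of $X$ has mean load $144\omega L/114$, and each expert of $Y$ has mean load $(98+144(1-\omega))L/128$. These differ from $L$ by
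\begin{equation}\label{eq:excess}
\tfrac{144}{114}\big(\omega-\tfrac{19}{24}\big)L\qquad\text{and}\qquad-\tfrac{144}{128}\big(\omega-\tfrac{19}{24}\big)L.
\end{equation}

\emph{Choice of $\xi$.} The expressions \eqref{eq:meana} and \eqref{eq:omega} are monotone in $\xi$. Where they equal $L$ and $19/24$, respectively, no clipping is active, so they are strictly monotone there. Each rational pair $(x,q)$ therefore produces a mean load of exactly $L$ for only finitely many $\xi$. Choose $\xi$ outside this countable set.

\emph{The mean trajectory.} Run the sign rule on mean loads with step $\eta=30u$. By induction, the biases keep the form above. Indeed, by \eqref{eq:excess}, $q$ starts at $0$ and always moves by $\eta$ toward the unique $q^*\in(0.002,0.003)$ with $\omega(q^*)=19/24$. Hence $0\le q\le\max(\eta,2q^*)\le0.03$. The biases of $a_v$ and $b_v$ move in opposite directions, and Lemmas~\ref{lem:gate} and~\ref{lem:ring} apply to $x$. So at every iteration some expert has mean load zero.

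This trajectory visits finitely many pairs $(x,q)$, all rational. Hence there is $\delta\in(0,1]$ such that every mean load along it differs from $L$ by at least $\delta L$.

When $u=10^{-3}$, the nominal scores are integers apart from $t$ and $t'$, and the biases lie in $0.03\Z$. Thus $\Theta$ and $2q$ lie in $0.01\Z$, at distance at least $0.0049$ from $\xi$. By \eqref{eq:meana}--\eqref{eq:excess}, we may take $\delta=0.09$.

\emph{The random trajectory.} Given the biases, each load is binomial. By Chernoff's bounds, a binomial variable whose mean is at least $\delta L$ away from $L$ lies strictly on the same side of $L$ as its mean, except with probability $\exp(-\delta^2L/(2+2\delta))$. Take a union bound over $256$ experts and $N$ iterations. Outside this event, the random and mean trajectories coincide, and an expert with mean load zero receives no tokens almost surely. Finally, $0.09^2/2.18>1/300$.
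\end{proof}

\section{Hardness for Arbitrary Balancing Algorithms}\label{sec:hard}

\subsection{Section Assumptions}

\textbf{In this section $r,M,K$ and $G>M$ are fixed, and $g$ grows.} The input is a \emph{box mixture}: a finite mixture of uniform distributions on axis-parallel boxes in $(0,1)^E$, with rational data. Its \emph{width} $\sigma$ is the shortest side of any box. All our instances have width at least a positive constant depending only on $r$ and $K$.

Solutions always exist by Proposition~\ref{prop:exist}, so we measure hardness by the class PPAD \citep{papadimitriou1994}, whose complete problems include computing a Nash equilibrium \citep{chen2009}. Box mixtures are easy to sample. The results therefore also cover efficient algorithms that learn biases from batches, including those that see every score.

We use scores in a fixed bounded interval. An increasing affine map moves them into $(0,1)$ and leaves routing unchanged once the biases are rescaled.

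\subsection{Difference Circuits}

A \emph{difference circuit} has a set $V$ of variables, each on side 1 or side 2. Each $v$ has a constant $\theta_v\in\{0,\frac12,1\}$ and up to two inputs: a variable $c(v)\ne v$ on its own side and a variable $d(v)$ on the other side. The partial maps $c$ and $d$ are injective. A \emph{solution} is a vector $x\in[0,1]^V$ with
\begin{equation}\label{eq:circuit}
|x_v-\clip(z_v)|\le\tfrac1{200}\quad\text{for all }v,\qquad\text{where }z_v=\theta_v+x_{d(v)}-x_{c(v)}.
\end{equation}
Terms for missing inputs are omitted throughout.

We use the following result of \citet[Corollary 2.3]{deligkas2022}. A \textsc{Pure-Circuit} instance consists of variables and gates. Each variable is an output of exactly one gate and an input of exactly one gate, and the variables of a gate are distinct. It is PPAD-hard to assign values in $\{0,1,\bot\}$ that satisfy all gates of these three kinds:
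\begin{itemize}
\item \textsf{NOT}: input $0$ forces output $1$, and input $1$ forces output $0$.
\item \textsf{NOR}: two inputs $0$ force output $1$, and any input $1$ forces output $0$.
\item \textsf{PURIFY}: at least one of the two outputs is in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both.
\end{itemize}

\begin{lem}\label{lem:circuit}\textbf{(Difference Circuits Are Hard)}
Solving a difference circuit is PPAD-hard.
\end{lem}
\begin{proof}
First consider systems of equations
\begin{equation}\label{eq:inhib}
y_v=\clip\big(\kappa_v-y_{f_1(v)}-y_{f_2(v)}\big),
\end{equation}
where $f_1,f_2$ are partial injections without fixed points. Each equation is to be satisfied within $3/200$ by values in $[0,1]$. One equation computes $I(y)=\clip(1-y)$ using either input slot. One equation also computes $D_\kappa(y)=\clip(\kappa-2y)$ using both slots. With fresh intermediate variables, implement the gates as
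\begin{align*}
\textsf{NOT}&:\ D_{3/2}(y),\\
\textsf{NOR}&:\ (D_{3/2}\circ D_{3/2})\big(\clip(1-y-y')\big),\\
\textsf{PURIFY}&:\ (I\circ D_2\circ D_2\circ I)(y)\ \text{ and }\ (I\circ D_1\circ D_1\circ I)(y).
\end{align*}
The two branches of \textsf{PURIFY} read $y$ through different slots, so $f_1$ and $f_2$ are injective.

The map $D_{3/2}$ equals $1$ on $[0,\frac14]$ and $0$ on $[\frac34,1]$. The first branch of \textsf{PURIFY} equals $0$ on $[0,\frac14]$ and $1$ on $[\frac12,1]$. The second equals $0$ on $[0,\frac12]$ and $1$ on $[\frac34,1]$. The error accumulated within a gate is at most $(4+2+1+1)\cdot3/200<1/8$. So reading values at most $1/8$ as $0$, values at least $7/8$ as $1$, and others as $\bot$ satisfies every gate.

Now replace each $v$ by variables $v^1,v^2$ on sides 1 and 2. Let $\theta=\kappa_v-1$ if $f_2(v)$ is defined, and $\theta=\kappa_v=1$ otherwise. Set
\[
(\theta_{v^1},c(v^1),d(v^1))=(\theta,\,f_1(v)^1,\,f_2(v)^2),\qquad
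(\theta_{v^2},c(v^2),d(v^2))=(1-\theta,\,f_2(v)^2,\,f_1(v)^1).
\]
This is a difference circuit with $z_{v^2}=1-z_{v^1}$. Any solution thus has $|x_{v^1}+x_{v^2}-1|\le2/200$ for all $v$. It follows that $y_v=x_{v^1}$ satisfies \eqref{eq:inhib} within $3/200$.
\end{proof}

\subsection{A Common Reference Level for the Biases}

Given a difference circuit, identify each variable on side $i$ with an expert in node $i$. Call all other experts \emph{grounds}. Set $\tau=10^{-4}/r$. Unless stated otherwise, a mixture component consists of nominal scores plus independent noise, uniform on $[0,\tau]$, in each coordinate.

The \emph{background} component has nominal score $0$ on grounds and $-1$ on variables. It has probability $1-\nu$. The next lemma holds whatever the other components are.

\begin{lem}\label{lem:ground}\textbf{(Reference Level)}
Suppose $g\ge8(C^2K+|V|+r)$ and $\nu\le1/(8CG)$. Let $p$ be $C$-balanced. After a constant is added to all biases,
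\begin{enumerate}
\item[(a)] $p_k\le0$ for every ground $k$, and $p_v\le1$ for every variable $v$;
\item[(b)] every node has at least $g/2\ge\max(K,r)$ grounds with bias at least $-3\tau$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $s_k$ be $p_k$ plus the nominal background score of $k$. Shift $p$ so that $\max_ks_k=0$. This gives (a).

For a node $P$, let $j$ attain $\lambda_P=\max_{k\in P}s_k$, and let $\Lambda=\{k\in P:s_k<\lambda_P-\tau\}$. A background token that selects a member of $\Lambda$ also selects $j$. Hence
\[
|\Lambda|\frac{K}{CE}\le\sum_{k\in\Lambda}\pi_k\le K(\pi_j+\nu)\le K\Big(\frac{CK}{E}+\nu\Big).
\]
So $|\Lambda|\le C^2K+C\nu E\le g/4$, and at least $g/2$ grounds of $P$ have bias at least $\lambda_P-\tau$.

Now take $P$ with $\lambda_P=0$, and suppose that some node $Q$ has $\lambda_Q<-2\tau$. In every background token, at least $g/2$ grounds of $P$ beat every expert of $Q$. Then $P$ is kept whenever $Q$ is, and no expert of $Q$ is selected. Summing over $Q$ gives $gK/(CE)\le K\nu$, contrary to $\nu\le1/(8CG)$. So every $\lambda_Q\ge-2\tau$, which proves (b).
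\end{proof}

From now on we normalize $p$ in this way and decode it by $x_k=\max(p_k,0)$. Thus $x_v\in[0,1]$ for variables and $x_k=0$ for grounds. Grounds will have nonnegative scores in all our components, so part (b) implies that
\begin{equation}\label{eq:star}
\text{an expert with shifted score below $-3\tau$ is never selected.}
\end{equation}

\subsection{Polynomial-Factor Hardness for the DeepSeek-V3 Router}

\begin{thm}\label{thm:poly}\textbf{(Even Very Coarse Balance Is Hard)}
Let $r\ge2$, $M\ge2$, and $0<\alpha<1/2$. Finding an $E^\alpha$-balanced bias vector for a box mixture is PPAD-hard.
\end{thm}
\begin{proof}
Let $C=\lceil E^\alpha\rceil$. For each variable $v$, add a component of probability $2CK/E$. Since $2\alpha<1$, a node size $g$ polynomial in $|V|$ satisfies $g\ge16(|V|+r)KC^2$. Both hypotheses of Lemma~\ref{lem:ground} then hold.

Let $P$ be the node of $v$, and let $Q$ be the other of nodes 1 and 2. Call nodes $3,\dots,M+1$ the \emph{fillers}. The nominal scores of $v$'s component are obtained from the background in three steps:
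\begin{enumerate}
\item Set the score of $v$ to $20$, and the scores of $c(v)$ and $d(v)$ to $0$.
\item Add $(20+\theta_v)/r$ to every score in $Q$.
\item Add $20/r+3$ to every score in the fillers.
\end{enumerate}

Let $p$ be $C$-balanced, and consider a token from this component. Each filler has at least $\max(K,r)$ experts with shifted score at least $20/r+3-3\tau$. Outside the fillers, every expert except $v$ has shifted score below $20/r+2$. So all $M-1$ fillers are kept, and $v$ is the only variable that can be selected.

By Lemma~\ref{lem:ground} and $r\ge2$, the node scores of $P$ and $Q$ are
\[
\max(20+p_v,0)+x_{c(v)}\qquad\text{and}\qquad20+\theta_v+x_{d(v)},
\]
each up to an additive term in $[-3r\tau,r\tau]$. Nodes beyond $M+1$ have node score at most $r\tau$. Recall that $z_v\in[-1,2]$.

Suppose $p_v>z_v+4r\tau$. Then $P$ outranks $Q$ and is kept. Also, $v$ has shifted score above $19$, the highest of all. Every token of this component selects $v$, so $\ell_v\ge2C$, a contradiction.

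Suppose instead that $p_v<\min(z_v,1)-4r\tau$. Then $Q$ and all fillers outrank $P$, so $v$'s component never selects $v$. The components of other variables never select it either. By \eqref{eq:star}, neither does the background. So $\ell_v=0$, again a contradiction.

Since $p_v\le1$, we conclude that $|p_v-\min(z_v,1)|\le4r\tau$. Taking positive parts gives $|x_v-\clip(z_v)|\le4\cdot10^{-4}$. Thus $x$ solves the circuit, and Lemma~\ref{lem:circuit} completes the proof.
\end{proof}

\subsection{Constant-Factor Hardness for the Remaining Routers}

In the remaining cases, the number of experts that determine a node's rank can still differ from the number selected from it. This mismatch is enough for a constant factor.

\begin{thm}\label{thm:const}\textbf{(Any Mismatch Is Hard)}
Suppose that $M=1$ and $r\ne K$, or that $r=1$ and $2\le M<K$. Finding a $(1+10^{-4})$-balanced bias vector for a box mixture is PPAD-hard.
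\end{thm}
\begin{proof}
Let $m=K$ in the first case and $m=2$ in the second, so that $m\ne r$. Put $h=\max(r,m)$, $j=\min(r,m)+1$, and $\varepsilon=10^{-4}=r\tau$.

\emph{Construction.} Each variable $v$ gets a \emph{switch} component of probability $K/(4E)$. With $P,Q$ as in the previous proof, it lists experts $a_1,\dots,a_h$ in $P$ and $b_1,\dots,b_h$ in $Q$. We take $a_1=v$ and fill position $j$ as follows.
\begin{itemize}
\item If $r>m$, let $a_j=c(v)$ and $b_j=d(v)$.
\item If $r<m$, let $a_j=c^{-1}(v)$ and $b_j=d^{-1}(v)$.
\end{itemize}
Every undefined position is filled by a ground that is listed nowhere else. Experts $a_i$ and $b_i$ have nominal score $10(h+1-i)$. The noise of $a_1$ is uniform on $[-3,3]$ instead of $[0,\tau]$. If $M\ge2$, the switch also lists $K-2\ge M-1$ fresh grounds with nominal score $10(h+1)$. They lie in nodes $3,\dots,M+1$, with at least one in each. Unlisted experts keep their background scores.

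Let $n_v=1$ if $r>m$. If $r<m$, let $n_v$ be one plus the number of inputs of $v$. Each variable also gets a \emph{supply} component of probability $w_vK/E$, where
\[
w_v=1-\frac{n_v}{8}-\frac{\theta_v}{24}\in(0,1).
\]
This component is the background with the nominal score of $v$ raised to $0$.

We have $\nu\le2|V|K/E$. If $g$ is a large enough constant multiple of $|V|$, there are enough grounds for all lists, and Lemma~\ref{lem:ground} applies with $C=1+\varepsilon$. Let $p$ be $C$-balanced.

\emph{No bias is very low.} Each expert is listed in at most three switches. If $p_k<-4\tau$, then by \eqref{eq:star} only those switches can select $k$, and $\ell_k\le3/4$. This is impossible, so
\begin{equation}\label{eq:px}
x_k-4\tau\le p_k\le x_k\le1\qquad\text{for all }k.
\end{equation}

\emph{Behavior of a switch.} By \eqref{eq:px}, the listed experts lead $P$ and $Q$ in their listed order. Exactly one of $P,Q$ is kept, and its first $m$ listed experts are selected. No other variable is selected. The node score of $P$ minus that of $Q$ equals the noise of $a_1$ plus $\sum_{i\le r}(x_{a_i}-x_{b_i})$, up to $5r\tau$. This sum lies in $[-1,2]$. So the probability $\rho_v$ that $P$ is kept satisfies
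\[
\Big|\rho_v-\frac12-\frac16\sum_{i\le r}(x_{a_i}-x_{b_i})\Big|\le\varepsilon.
\]

Let $W_v$ be the total contribution of the switches to $\ell_v$. If $r>m$, the sum above is $x_v+x_{c(v)}-x_{d(v)}$, and position $j$ is never selected. Hence $W_v=\rho_v/4$. If $r<m$, the sum is $x_v$, and position $j$ is selected whenever its node is kept. Hence
\[
W_v=\tfrac14\big[\rho_v+\rho_{c(v)}+(1-\rho_{d(v)})\big],
\]
where the summand for a missing input is omitted. In both cases, the choice of $w_v$ gives
\begin{equation}\label{eq:linear}
\Big|w_v+W_v-1-\frac{x_v-z_v}{24}\Big|\le\varepsilon.
\end{equation}

\emph{Decoding.} Suppose $x_v>4\varepsilon$. In $v$'s supply component, $v$ has the highest shifted score. Its node score exceeds $4r\tau-3(r-1)\tau>r\tau$, and so is also the highest. Thus $w_v+W_v\le\ell_v\le1+\varepsilon$, and \eqref{eq:linear} gives $x_v\le z_v+48\varepsilon$.

Suppose $x_v<1-4\varepsilon$. By \eqref{eq:star}, neither the background nor another variable's supply selects $v$. Thus $w_v+W_v\ge\ell_v\ge1-\varepsilon$, and \eqref{eq:linear} gives $x_v\ge z_v-48\varepsilon$.

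Since $x_v\in[0,1]$, these two implications give $|x_v-\clip(z_v)|\le48\varepsilon<1/200$. So $x$ satisfies \eqref{eq:circuit}.
\end{proof}

\section{Restoring Balance}\label{sec:repair}

\subsection{Computing the Exact Router}

The exact router \eqref{eq:exact} obeys the same node limit and treats each token separately. It is also inexpensive. Let $H_i(s)$ be the sum of the $s$ largest shifted scores in node $i$. Let $B_i(m,k)$ be the best total of $k$ experts drawn from at most $m$ of the first $i$ nodes. Then
\[
B_i(m,k)=\max\Big\{B_{i-1}(m,k),\ \max_{1\le s\le k}\big[B_{i-1}(m-1,k-s)+H_i(s)\big]\Big\},
\]
with $B_i(m,0)=0$ and infeasible entries equal to $-\infty$. Backtracking from $B_G(M,K)$ solves \eqref{eq:exact}. Given the sums $H_i$, this takes at most $GMK(K+1)/2$ additions and as many comparisons. Under \eqref{eq:v3}, that is $1152$ of each per token.

\subsection{Convergence of the Sign Rule}

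Call $\Gamma$ \emph{$\beta$-regular} if the total variation distance between $\Gamma$ and $\Gamma+\Delta$ is at most $\beta\|\Delta\|_\infty$ for all $\Delta\in\R^E$. A box mixture of width $\sigma$ is $(E/\sigma)$-regular. The distribution in Theorem~\ref{thm:stoch} is also regular, because of its independent noise. The next proof follows the descent argument for signSGD of \citet{bernstein2018}.

\begin{prop}\label{prop:conv}\textbf{(Convergence with the Exact Router)}
Let tokens be i.i.d.\ and $\beta$-regular. With the exact router, the sign rule with constant step $u$ satisfies
\[
\frac1N\sum_{n=0}^{N-1}\E\Big[\frac1E\sum_k\big|\ell_k(p^{(n)})-1\big|\Big]\le\frac1{uN}+\beta u+\frac2{\sqrt L}.
\]
\end{prop}
\begin{proof}
Consider the dual objective
\[
f(p)=\E\max_{S\in\mathcal F}\sum_{k\in S}(\Gamma_k+p_k)-\frac KE\sum_kp_k.
\]
A uniformly random $K$-subset of a uniformly random node lies in $\mathcal F$ and contains each expert with probability $K/E$. Hence $f\ge0$. Also $f(0)\le K$.

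Ties have probability zero, so $\nabla f=\pi-(K/E)\ones$. Regularity gives $\|\nabla f(p)-\nabla f(p')\|_1\le2K\beta\|p-p'\|_\infty$. Write $\psi=\nabla f(p^{(n)})$ and $\hat\psi=(A^{(n)}-L\ones)/T$. The update is $-u\sign(\hat\psi)$, so
\[
f(p^{(n+1)})-f(p^{(n)})\le-u\langle\psi,\sign(\hat\psi)\rangle+K\beta u^2\le-u\|\psi\|_1+2u\|\hat\psi-\psi\|_1+K\beta u^2.
\]
Given $p^{(n)}$, the loads are binomial, so $\E\|\hat\psi-\psi\|_1\le\sum_k\sqrt{\pi_k/T}\le K/\sqrt L$. Take expectations, sum over $n$, and divide by $uKN$. The result follows since $\|\psi\|_1/K=E^{-1}\sum_k|\ell_k-1|$.
\end{proof}

At a perfectly balanced $p$, the exact router also has the largest expected affinity among all balanced routings into $\mathcal F$. It maximizes shifted score token by token, and the biases contribute the same expected amount to every balanced routing.

\subsection{The Dichotomy}

\begin{thm}\label{thm:dichotomy}\textbf{(Classification of Node-Limited Routers)}
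Fix $r,M,K$ and $G>M$, and consider box mixtures of width $\sigma$.
\begin{enumerate}
\item[(a)] If \eqref{eq:aligned} holds, then for every $\varepsilon\in(0,1]$ the sign rule finds a $(1+\varepsilon)$-balanced bias vector with probability at least $2/3$, using a number of tokens polynomial in $E$, $1/\sigma$, and $1/\varepsilon$.
\item[(b)] Otherwise, finding a $(1+10^{-4})$-balanced bias vector is PPAD-hard, even for constant $\sigma$. If $r,M\ge2$, the factor can be raised to $E^\alpha$ for any $0<\alpha<1/2$.
\end{enumerate}
\end{thm}
\begin{proof}
In (a), the router agrees almost surely with the exact router. Choose $u$, $N$, and $L$ so that each of the three terms in Proposition~\ref{prop:conv} is at most $\varepsilon/(18E)$, and output a uniformly random iterate. By Markov's inequality, $\sum_k|\ell_k-1|\le\varepsilon/2$ with probability at least $2/3$. Such an iterate is $(1+\varepsilon)$-balanced.

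For (b), suppose \eqref{eq:aligned} fails. If $M=1$, then $r\ne K$. If $M\ge2$, then either $r\ge2$, or $r=1$ and $M<K$. Theorems~\ref{thm:poly} and~\ref{thm:const} cover these cases.
\end{proof}

\subsection{What Survives Without Changing the Router}

One guarantee holds for every node-limited router. Its proof extends the bound on the spread of the biases that \citet{hernanz2026} observed for plain Top-$K$ routing.

\begin{prop}\label{prop:avg}\textbf{(Balance on Time Average)}
For any node-limited router and any sequence of batches, the proportional rule with constant step $u$ satisfies
\[
\Big|\frac1N\sum_{n=0}^{N-1}A_k^{(n)}-L\Big|\le\frac{3(L/u+T)}{N}\qquad\text{for all }k\text{ and }N.
\]
\end{prop}
\begin{proof}
One update changes $p_j-p_k$ by $u(A_k-A_j)/L$, which is at most $\eta=uT/L$. By Lemma~\ref{lem:dom}(a), a difference within a node cannot grow while it exceeds $1$. So it never exceeds $1+\eta$.

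If $p_j-p_k>3+2\eta$, Lemma~\ref{lem:dom}(b) then gives $A_k=0$, and this difference cannot grow either. Thus all differences are at most $3+3\eta$. The biases sum to zero, so $|p_k^{(N)}|\le3+3\eta$. Finally, $p_k^{(N)}=(u/L)\sum_{n<N}(L-A_k^{(n)})$.
\end{proof}

Proposition~\ref{prop:avg} applies to the batch of Theorem~\ref{thm:det}. There, the average load of every expert tends to $L$, while every single iteration has an idle expert and an expert with twice its target load. Load statistics accumulated over many iterations can therefore conceal the failure described in this paper.

\end{document}
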